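\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hgt}{\operatorname{ht}}

\begin{document}

\title{Honest Plurality and Its Price: Proof-of-Work Security against Non-Colluding Attackers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether a Proof-of-Work blockchain stays secure when misbehaving pools hold most of the Hash power but do not collude. An attacker may follow any strategy, except that he cannot build on another attacker's block until it has been on a longest chain seen by an honest miner. For fixed Hashrates and difficulty, we prove that the longest-chain protocol is secure exactly when every single attacker is slower than the honest chain under worst-case network delay. Without delay an honest plurality is therefore enough, whereas slot-based Proof-of-Stake and GHOST fail in the same model once the attackers' total exceeds one half.

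We then determine the price. Suppose that there is no delay, that the honest share is at most one half, and that the strongest attacker has a fixed fraction $\rho<1$ of the honest Hashrate. Settlement with small error $\varepsilon$ then takes $\Theta(q^{-2}\ln(1/\varepsilon))$ honest blocks, where $q$ is the probability that no attacker ever gets ahead in a plain race. Up to a bounded power of the honest share, $q$ is a product over all $\ell^k$ norms of the attackers' Hashrates. For $m$ equal attackers and fixed $\varepsilon$, settlement takes $m^{2\ln\ln m+O(1)}$ honest blocks, although $O(\ln m)$ blocks defeat their private attacks.
\end{abstract}

\section{Introduction}

Bitcoin orders transactions through Proof-of-Work (PoW) and the longest-chain rule \cite{nakamoto}. Its security proofs merge all misbehaving miners into one adversary and require an honest majority \cite{gkl,pss}. In that setting the exact threshold is known, and it is the threshold of the private attack \cite{dembo,gkr}. It is also the same for PoW and for Proof-of-Stake (PoS) protocols such as Ouroboros Praos \cite{praos}. Guarantees beyond one half have been obtained when the dishonest majority is temporary \cite{temporary}, or for other protocols and client models \cite{sridhar}.

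Hash power, however, belongs to competing pools, and two pools that misbehave need not cooperate. Selfish mining was first analyzed for one attacker \cite{eyal,sapirshtein}. Bai \emph{et al.} \cite{bai} modeled two independent selfish miners and found that the profitable threshold falls from 25\% to 21.48\%. Other work treats several attackers through bounded private chains or simulation \cite{liu,marmolejo,bai2,peresini}. These studies compute the revenue of particular strategies. They do not tell us whether the ledger itself survives.

Two remarks in \cite{bai} point to this larger problem. One is that the honest pool has to be stronger than each attacker, a condition that ignores the attackers' sum. The other is the \emph{chain reaction}, in which one release triggers another and the winning branch changes repeatedly. A chain reaction lets attackers hand a fork to each other through the public chain, so the first condition is not obviously sufficient.

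In this paper we ask: \emph{Is it enough for the honest miners to outweigh each attacker separately, whatever the attackers do, and if so, how long must a user wait for settlement?} We reduce all strategies to one state machine that records the lead of every attacker. A chain-reaction attack realizes the same machine, which gives matching bounds.

Our security argument adapts the pivots of \cite{sleepy}, the Catalan slots of \cite{kqr} and the Nakamoto blocks of \cite{dembo}. The repeated search for such a block is also the scheme of \cite{kqr}. Those works have a single race. Here there are $m$ dependent races, and the estimates must be uniform in $m$. Keeping two branches level is the idea of balance attacks \cite{balance}, which rely on network delays; our attack uses none.

Our contributions are listed below. They assume fixed Hashrates $\alpha_1,\dots,\alpha_m$ for the attackers and $\alpha_h$ for the honest miners, fixed difficulty, and the non-collusion rule of Section~\ref{sec:model}.

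\begin{itemize}
\item With network delay $\Delta$, the ledger is secure if and only if $\max_i\alpha_i<\alpha_h/(1+\alpha_h\Delta)$. For $m=1$ this is the threshold of \cite{dembo,gkr}.

\item Let $\Delta=0$, $\alpha_h\le1/2$, and let $\max_i\alpha_i/\alpha_h$ be bounded below one. We find the worst-case settlement delay up to constant factors. For a fixed small error, and up to a bounded power of $\alpha_h$, it equals $\prod_{k\ge1}\max\{1,\|\alpha\|_k/\alpha_h\}^2$. The reciprocal gives the worst-case honest revenue to the same precision.

\item For $\Delta=0$ and $m$ equal attackers with a fixed ratio $\alpha_i/\alpha_h<1$, the delay is $m^{2\ln\ln m+O(1)}$. Private attacks thus give the right threshold, but they predict a logarithmic delay where the true one is superpolynomial.

\item For $\Delta=0$, longest-chain PoS with slots and the GHOST rule both fail whenever $\alpha_h<1/2$, however finely the attackers are divided. So PoW and PoS, which share a threshold against one adversary, have different thresholds against several.
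\end{itemize}

\section{System Model}\label{sec:model}

This section specifies the miners, the attacks that are allowed, and the attack behind our lower bounds.

\subsection{System Description}

There are $m$ attackers and an honest population, which we call \emph{Henry} as in \cite{bai}. Their Hashrates are positive and satisfy $\alpha_h+\sum_{i=1}^m\alpha_i=1$. They find blocks according to independent Poisson processes with these rates. Henry consists of infinitesimal miners, so each honest block comes from a new miner. The height $\hgt(b)$ of a block is its distance from the genesis block.

Each honest miner holds one chain and mines on its tip. He switches when he receives a longer chain and ignores shorter ones. If he receives a chain of equal length, the attackers decide whether he switches.

A chain is \emph{announced} when an honest miner mines its tip, or receives it while holding a chain that is no longer. An announced chain reaches all honest miners within time $\Delta\ge0$, with delays chosen by the attackers. A block is \emph{public} from the moment it lies on an announced chain, and the genesis block is public from time $0$. Simultaneous events are processed one after another.

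An honest block mined at time $T$ is \emph{permanent} if it lies on the chain of every honest miner at all times after $T+\Delta$. Such a block freezes the ledger below it and includes the pending transactions known to its miner. Frequent permanent blocks therefore give both persistence and liveness.

Number the honest blocks in order of discovery. Let $f(n)$ be the supremum, over all attacks and all $j\ge0$, of the probability that none of the honest blocks $j+1,\dots,j+n$ is permanent. The \emph{settlement delay} is
\[
N(\varepsilon)=\min\{n: f(n)\le\varepsilon\}.
\]

\subsection{Attack Mode}

The attackers may use the entire past of the system, including each other's leads. They obey two rules.

\begin{itemize}
\item \emph{(Mining rule)} When attacker $i$ finds a block, its parent is either public at that time or was mined by $i$.
\item \emph{(Release rule)} Any existing chain may be sent to any honest miner at any time.
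\end{itemize}

The mining rule is our definition of non-collusion. It holds for the selfish miners of \cite{bai,marmolejo}, and it allows unbounded private chains, mining from behind and any number of forks. It is an assumption on behavior, which the protocol does not enforce. Pools that build on each other's hidden blocks must be counted as one attacker.

\subsection{Relay Release Logic}\label{sec:relay}

The following \emph{relay attack} is defined for $\Delta=0$. The attackers stay idle until a chosen honest block $o$ is mined, and they aim to remove the next $n$ honest blocks. Call a block \emph{clean} if it is $o$, or if the path from $o$ to it adds only attackers' blocks.

\begin{itemize}
\item \emph{(Mining case)} Each attacker mines on a highest clean block that is public or his own.
\item \emph{(Matching case)} If no public clean block is as high as Henry's chain, an attacker who owns a clean block of exactly that height releases it.
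\item \emph{(Overriding case)} Once Henry has at least $n$ blocks above $o$, an attacker with a longer chain releases it.
\end{itemize}

In this attack honest miners keep their own chain in every tie. A match serves only to let the lagging attackers move up. Once $o$ and $n$ are fixed, each attacker needs just his own blocks and the public ones.

\section{The State Machine of Leads}

In this section we identify honest blocks that no attack can remove. We then study how frequent they are and how long it takes to find one.

\subsection{Anchor Blocks}

Let $A_i(I)$ count the blocks of attacker $i$ in a time interval $I$. Let $D(s,t)$ be the largest number of honest blocks in $(s,t)$ that are pairwise more than $\Delta$ apart, with $D(s,t)=0$ for $s\ge t$. Each of these blocks reaches the miner of the next one, which gives the usual growth property.

\smallskip
\noindent(G) \emph{If a block of height $k$ is public at time $s$ and $t>s+\Delta$, then just before $t$ every honest chain has height at least $k+D(s+\Delta,t-\Delta)$.}
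\smallskip

An honest block mined at time $T$ is an \emph{anchor} if no other block is mined in $[T-\Delta,T+\Delta]$ and, for every $i$,
\begin{align}
A_i([s,T))&\le D(s+\Delta,T-\Delta)&&(0\le s<T),\label{eq:past}\\
A_i((T,t])&\le D(T+\Delta,t-\Delta)&&(t>T).\label{eq:future}
\end{align}
These conditions involve only the mining times, and only one attacker at a time.

\begin{lemma}\label{lem:anchor}
Under every attack, every anchor is permanent.
\end{lemma}

\begin{IEEEproof}
Let $b$ be an anchor mined at time $T$. We first show that every block $x$ mined before $T$ is lower than $b$. If $x$ is honest, it was public before $T-\Delta$ and (G) applies. If $x$ belongs to attacker $i$, take the maximal run of consecutive blocks of $i$ that ends at $x$. Its first block was mined at some time $s<T-\Delta$, on a parent $y$ that was then public by the mining rule. By \eqref{eq:past} and (G),
\[
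\hgt(x)\le\hgt(y)+A_i([s,T))\le\hgt(b)-1 .
\]

Call a block a \emph{rival} if it is mined after $T$ and does not descend from $b$. After $T+\Delta$, the tip of each honest chain is public and has height at least $\hgt(b)$. It is therefore $b$, a descendant of $b$, or a rival. So it suffices to show that no rival ever becomes public.

Consider the first announcement of a chain that contains a rival. It occurs at a time $t>T+\Delta$. Until then the announcing miner holds a chain through $b$, so he did not mine the new chain but received it. The rivals on it have not been public. Hence none of them is honest, and by the mining rule they all belong to one attacker $i$. The lowest of them has a parent mined before $T$. By the first paragraph and \eqref{eq:future}, the height of the chain is at most
\[
\hgt(b)-1+D(T+\Delta,t-\Delta).
\]
By (G) the miner holds a strictly longer chain, so there is no announcement. This is a contradiction.
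\end{IEEEproof}

\subsection{Steady-state Analysis}\label{sec:steady}

In this subsection $\Delta=0$. Put
\[
\rho_i=\alpha_i/\alpha_h,\qquad \rho=\max_i\rho_i,\qquad \delta=1-\rho,
\]
and assume $\delta>0$. Let $T_n$ be the time of the $n$th honest block, with $T_0=0$. Let $X_{n,i}=A_i((T_{n-1},T_n))$ and $S_{n,i}=X_{1,i}+\dots+X_{n,i}$. The vectors $X_n$ are i.i.d., although their coordinates are dependent. Define
\begin{gather*}
\tau_i=\inf\{n\ge1:S_{n,i}\ge n\},\qquad \tau=\min_i\tau_i,\\
q_n=\Pp(\tau>n),\quad q=\Pp(\tau=\infty),\quad \Lambda=\ln(e/q).
\end{gather*}
Thus $q$ is the probability that no attacker ever has more blocks than Henry.

By the gambler's ruin formula, attacker $i$ gets ahead from $k$ blocks behind with probability $\rho_i^{k+1}$. Letting Henry find sufficiently many blocks first shows that $q>0$. Looking only at the strongest attacker gives $q\le\delta$. Conditioning on the first block gives $q\le\alpha_h(1-\rho^2)$. Since $\sum_i\rho_i\le1/\alpha_h$,
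\begin{equation}\label{eq:basic}
q\le\min\{\delta,\alpha_h\},\quad \sum_i\rho_i\le\frac1q,\quad \sum_i\frac{\rho_i}{1-\rho_i}\le\frac2q .
\end{equation}

Our state machine is the vector of leads
\begin{equation}\label{eq:machine}
L_0=0,\qquad L_{n,i}=(L_{n-1,i}+X_{n,i}-1)^+ .
\end{equation}
An index $n\ge1$ is \emph{clear} if $L_{n-1}+X_n=0$, that is, if the $n$th honest block finds all leads at zero. Equivalently,
\begin{equation}\label{eq:clear}
S_{n,i}-S_{a,i}\le n-a-1\quad\text{for all $i$ and $0\le a<n$}.
\end{equation}
An index $n$ \emph{escapes} if $S_{b,i}-S_{n,i}\le b-n-1$ for all $i$ and all $b>n$. These two conditions give \eqref{eq:past} and \eqref{eq:future}, so a clear index that escapes is an anchor.

Reversing $X_1,\dots,X_n$ shows that $n$ is clear with probability $q_n$. Hence $q$ is also the steady-state probability of being clear. The machine restarts at each clear index, so the clear indices $\sigma_1<\sigma_2<\cdots$ form a renewal process with $\sigma_0=0$. Let $F(z)=\E z^{\sigma_1}$.

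\begin{lemma}\label{lem:gf}
We have $\E\sigma_1=1/q$ and
\begin{align}
F(1+x)&\le1+2x/q\qquad(0\le x\le q^2/8),\label{eq:F}\\
q_1+\dots+q_n&\le nq+2/q,\label{eq:sumq}\\
q_n-q&\le(2/q)(1+\delta^2/4)^{-n}.\label{eq:tailq}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $G(z)=\E[z^\tau;\tau<\infty]$, and define $G_i$ in the same way from $\tau_i$. First passages of a simple random walk are counted by the Catalan numbers, which gives
\[
G_i(z)=\tfrac12\Bigl(1+\rho_i-\sqrt{(1+\rho_i)^2-4\rho_iz}\Bigr).
\]
Thus $G_i'(1)=\rho_i/(1-\rho_i)$, and $G_i(1+x)-G_i(1)\le2x\rho_i/(1-\rho_i)$ for $0\le x\le\delta^2/4$. A finite $\tau$ equals one of the $\tau_i$. Summing over $i$ and using \eqref{eq:basic}, we get $\E[\tau;\tau<\infty]\le2/q$ and
\begin{equation}\label{eq:G}
G(1+x)\le1-q+4x/q\qquad(0\le x\le\delta^2/4).
\end{equation}
The first bound gives \eqref{eq:sumq}. Markov's inequality and \eqref{eq:G} at $x=\delta^2/4$ give \eqref{eq:tailq}.

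The two meanings of $q_n$ yield, as in the classical duality for ladder epochs \cite{feller},
\[
\frac1{1-F(z)}=\sum_{n\ge0}q_nz^n=\frac{1-G(z)}{1-z}\qquad(|z|<1).
\]
So $F(z)=1+(z-1)/(1-G(z))$. By \eqref{eq:G}, $|G(z)|\le1-q/2$ for $|z|\le1+q^2/8$. The right side is therefore analytic inside this disc, and the series of $F$ converges to it there. This gives $F(1)=1$, $F'(1)=1/q$ and, with monotone convergence at the endpoint, \eqref{eq:F}.
\end{IEEEproof}

We next evaluate $q$. Write $\|\alpha\|_k=(\sum_{i=1}^m\alpha_i^k)^{1/k}$ and
\[
\Psi=\sum_{k\ge1}\ln^+\frac{\|\alpha\|_k}{\alpha_h},\qquad
J=\Bigl\lceil\frac2\delta\ln\frac4{\alpha_h}\Bigr\rceil ,
\]
where $\ln^+=\max\{\ln,0\}$. The norms appear because the first attacker to collect $k$ blocks needs a time of about $k/\|\alpha\|_k$, and Henry has to meet all these deadlines.

\begin{lemma}\label{lem:norm}
There is an absolute constant $C$ such that $|\ln(1/q)-\Psi|\le CJ$. Moreover, $\Psi\le(1+\ln J)\ln(1/\alpha_h)\le J^2$.
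\end{lemma}

\begin{IEEEproof}
Rescale time so that Henry has rate $1$ and attacker $i$ has rate $\rho_i$. Let $p_k=\sum_i\rho_i^k$. This sequence decreases and satisfies $p_k\le\alpha_h^{-1}e^{-\delta(k-1)}$, so $p_k<1$ for $k>J$. Hence $\Psi=\sum_{k\le J}k^{-1}\ln^+p_k$, which gives the second claim.

\emph{Lower bound on $q$.} The numbers $r_k=\max\{1,p_k^{1/k}\}$ are nonincreasing. Let $\mathcal E$ be the event that $T_k-T_{k-1}\le1/(12r_k)$ for all $k\le J$. Since $1-e^{-y}\ge y/(1+y)$, we have $\Pp(\mathcal E)\ge13^{-J}e^{-\Psi}$.

Condition on times $T_1,\dots,T_J$ in $\mathcal E$. Then $T_k\le k/(12r_k)$, and the probability that $\tau\le J$ is at most
\[
\sum_{k\le J}\sum_i\frac{(\rho_iT_k)^k}{k!}\le\sum_{k\ge1}\Bigl(\frac e{12}\Bigr)^k<\frac12 .
\]
The probability that $J<\tau<\infty$ is at most
\begin{align*}
\sum_i\E\rho_i^{J+1-S_{J,i}}&=\sum_i\rho_i^{J+1}e^{(1-\rho_i)T_J}\\
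&\le p_1e^{-\delta J/2}\le\tfrac14 .
\end{align*}
Therefore $q\ge\frac14\,13^{-J}e^{-\Psi}$.

\emph{Upper bound on $q$.} Let $\Gamma=3J^3$, and let $\nu\le J$ be the number of indices $k$ with $p_k\ge\Gamma$. For $k\le\nu$ put $w_k=(p_k/\Gamma)^{1/k}\ge1$ and $t_k=k/w_k$.

Suppose that $T_k>t_k$ for some $k\le\nu$. Then $\tau=\infty$ requires that no attacker finds $k$ blocks by time $t_k$. Given Henry's times, this has probability at most
\[
\exp\Bigl(-\sum_ie^{-\rho_it_k}\frac{(\rho_it_k)^k}{k!}\Bigr)
\le\exp\Bigl(-\frac{\Gamma k^k}{e^kk!}\Bigr)\le e^{-J^2},
\]
where we used $t_k\le k$ and $k!\le e\sqrt k\,(k/e)^k$. Hence $q\le e^{-\Psi}+Q$, where $Q=\Pp(T_k\le t_k\text{ for all }k\le\nu)$.

Let $\nu\ge1$. The density of $(T_1,\dots,T_\nu)$ is at most $1$ on increasing vectors $y$. Put $b_k=k/\nu$, and bound the indicator of $y_k\le t_k$ by $(t_k/y_k)^{1-b_k}$. As $t_\nu\le\nu$,
\begin{align*}
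Q&\le\int_{0<y_1<\dots<y_\nu<\nu}\ \prod_{k\le\nu}(t_k/y_k)^{1-b_k}\,dy\\
&=\prod_{k\le\nu}\frac{t_k^{1-b_k}\,\nu^{b_k}}{b_1+\dots+b_k}\\
&\le\prod_{k\le\nu}\frac1{w_k}\cdot\frac{2\nu}k\Bigl(\frac\nu k\Bigr)^{k/\nu}w_k^{k/\nu}.
\end{align*}
The last step uses $b_1+\dots+b_k\ge k^2/(2\nu)$. Now $\prod_k(2\nu/k)\le(2e)^\nu$, $(\nu/k)^{k/\nu}\le e$ and $w_k^k\le1/\alpha_h$. Thus $Q\le\alpha_h^{-1}(2e^2)^J\prod_kw_k^{-1}$, which also holds for $\nu=0$. Finally,
\[
\sum_{k\le\nu}\ln w_k=\sum_{k\le J}\frac1k\ln^+\frac{p_k}\Gamma\ge\Psi-(1+\ln J)\ln\Gamma .
\]
Since $\ln(1/\alpha_h)\le J$, we obtain $q\le e^{-\Psi+O(J)}$.
\end{IEEEproof}

\subsection{Transient State Analysis}

In steady state an index is an anchor with probability $q^2$. This alone does not bound the waiting time, because anchors could come in rare clusters. The next lemma, still for $\Delta=0$ and $\delta>0$, controls the clustering.

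\begin{lemma}\label{lem:wait}
For every $j\ge0$, the probability that no index in $j+1,\dots,j+n$ is an anchor is at most $4\exp(-q^2n/(25W))$, for a number $W$ with
\[
1\le W\le\min\{19\Lambda,\ 1+15\alpha_h\Lambda/\delta\}.
\]
\end{lemma}

\begin{IEEEproof}
We test a clear index for escape. If it fails, we test the first clear index at or after the failure, and so on. To study one test, shift its index to $0$ and let $K=\inf\{k\ge1:\sigma_k\ge\tau\}$. The test succeeds if $K=\infty$, which has probability $q$. Otherwise the next test starts at the stopping time $\sigma_K$.

\emph{Step 1: the law of $K$.} By \eqref{eq:clear}, every attacker is at least $k$ blocks behind Henry at index $\sigma_k$. With \eqref{eq:basic} this gives
\begin{equation}\label{eq:K}
\Pp(k<K<\infty)\le\sum_i\rho_i^{k+1}\le q^{-1}e^{-\delta k}.
\end{equation}
If $K>k$, the strongest attacker falls $k$ blocks behind before he gets ahead. By gambler's ruin,
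\[
\Pp(K>k)\le\frac{1-\rho}{1-\rho^{k+1}}\le\delta+\frac1{k+1}.
\]
For $k\ge1$ we also have $\Pp(K>k)\le\Pp(\tau>1)=\alpha_h$. Set
\[
k_0=\lceil14\Lambda/\delta\rceil\le15\Lambda/\delta,\qquad W=\sum_{k=0}^{k_0-1}\Pp(K>k).
\]
Then $\max\{1,k_0q\}\le W\le1+\alpha_hk_0$. Using $\delta\ge q$, we also get $W\le\delta k_0+1+\ln k_0\le19\Lambda$.

\emph{Step 2: the length of a failed test.} Let $x=q^2/(24W)$, $z=1+x$ and $\eta=F(z)-1$. By \eqref{eq:F}, $\eta\le2x/q=q/(12W)$, and so $k_0\eta\le1/12$. Put $a_k=\E[z^{\sigma_k};K>k]$. The increment $\sigma_{l+1}-\sigma_l$ is independent of the past, so
\begin{equation}\label{eq:tele}
\E\bigl[z^{\sigma_{\min\{K,k\}}}-1\bigr]=\eta\sum_{l<k}a_l .
\end{equation}
The integrand is nonnegative, so $a_k\le\Pp(K>k)+\eta\sum_{l<k}a_l$. Summing over $k<k_0$ gives $\sum_{k<k_0}a_k\le12W/11$. Now \eqref{eq:tele} at $k=k_0$ gives
\[
\E[z^{\sigma_K};K\le k_0]\le1-q+q/11 .
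\]
Next, $z^2\le1+3x$, so $F(z^2)\le1+q/4\le e^{\delta/2}$ by \eqref{eq:F}. By Cauchy--Schwarz and \eqref{eq:K},
\begin{align*}
\sum_{k>k_0}\E[z^{\sigma_k};K=k]
&\le\sum_{k>k_0}e^{\delta k/4}q^{-1/2}e^{-\delta(k-1)/2}\\
&\le7q^{-3/2}e^{-\delta k_0/4}\le q/4 .
\end{align*}
Altogether $\Phi:=\E[z^{\sigma_K};K<\infty]\le1-q/2$. Let $R$ be the distance from the first tested index to the successful one. By the strong Markov property, $\E z^R=\sum_{r\ge0}\Phi^rq\le2$.

\emph{Step 3: the first test.} Let $j+V$ be the first clear index after $j$. Decomposing at the last renewal up to $j$,
\[
\Pp(V>v)=\sum_{u=0}^jq_{j-u}\,\Pp(\sigma_1>u+v).
\]
This probability is nondecreasing in $j$, because a longer past only adds constraints to \eqref{eq:clear}. By dominated convergence it is at most
\[
q\sum_{u\ge v}\Pp(\sigma_1>u)\le qz^{-v}\,\frac{F(z)-1}{z-1}\le2z^{-v}.
\]
The bound $2z^{-v}$ holds trivially for negative $v$. Since $V$ and $R$ are independent, $\Pp(V+R>n)\le2z^{-n}\E z^R\le4z^{-n}$. The index $j+V+R$ is an anchor, and $\ln z\ge q^2/(25W)$.
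\end{IEEEproof}

For positive delay we need only a qualitative bound. Let $g=\alpha_h/(1+\alpha_h\Delta)$, the growth rate of a fully delayed honest chain \cite{ghost}.

\begin{lemma}\label{lem:delay}
Let $\Delta\ge0$ and $\max_i\alpha_i<g$. There are $C,c>0$, depending only on the Hashrates and $\Delta$, such that any given time window of length $t$ contains an anchor with probability at least $1-Ce^{-ct}$.
\end{lemma}

\begin{IEEEproof}
Selecting honest blocks greedily gives a renewal process with mean spacing $\Delta+1/\alpha_h=1/g$. So we can fix $w>2\Delta$ with $\E D(\Delta,w-\Delta)>w\max_i\alpha_i$. Cut time into cells $[(k-1)w,kw)$, $k\ge1$. Let $U_{k,i}$ count the blocks of attacker $i$ in cell $k$, and let $Y_k=D((k-1)w+\Delta,kw-\Delta)$.

An interval of cells $[a,b]$, of length $b-a\ge1$, is \emph{bad} if
\[
\sum_{a\le l\le b}U_{l,i}>\sum_{a<l<b}Y_l\quad\text{for some }i .
\]
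By Chernoff's bound this has probability at most $C_1e^{-c_1(b-a)}$, for some $C_1,c_1>0$. A cell is \emph{quiet} if it contains exactly one block, which is honest and more than $\Delta$ away from both ends. If a quiet cell is not an endpoint of a bad interval, then its block satisfies \eqref{eq:past} and \eqref{eq:future} and is an anchor.

This event has probability at least some $p>0$ for every cell $k$. To see this, choose $r$ with $2\sum_{l>r}C_1e^{-c_1l}\le1/2$. Condition on cell $k$ being quiet and on there being no attacker block within $r$ cells of it. This excludes bad intervals of length at most $r$ with endpoint $k$. It does not make longer ones more likely, because they do not involve $Y_k$.

Let $d$ be a large integer. Mark $M\ge(t/w-2)/(2d)$ cells of the window, spaced $2d$ apart. A marked cell is \emph{good} if it is quiet and is not an endpoint of a bad interval of length less than $d$. These events are independent. So at least $pM/2$ marked cells are good, except with probability $e^{-pM/8}$.

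Suppose that this many are good but none contains an anchor. Then each of them is an endpoint of a bad interval of length at least $d$. Take a minimal subfamily of these intervals with the same union, and split it alternately into two classes of disjoint intervals. One class covers at least $pM/4$ marked cells. An interval of length $l\ge d$ covers at most $3l/(2d)$ marked cells, so this class has total length at least $pMd/6$.

Disjoint intervals are bad independently, and they have distinct marked endpoints. Hence such a class exists with probability at most
\[
e^{-c_1pMd/12}\Bigl(1+2\sum_{l\ge d}C_1e^{-c_1l/2}\Bigr)^M .
\]
For a sufficiently large fixed $d$ this is at most $(2/e)^M$.
\end{IEEEproof}

\section{Main Results}

We now combine the bounds above with explicit attacks.

\begin{theorem}\label{thm:threshold}
\textit{Let $\Delta\ge0$ and $g=\alpha_h/(1+\alpha_h\Delta)$. If $\max_i\alpha_i<g$, then under every non-colluding attack, any given time window of length $t$ contains a permanent honest block with probability at least $1-Ce^{-ct}$. Here $C,c>0$ depend only on the Hashrates and $\Delta$. If $\max_i\alpha_i\ge g$, there is a non-colluding attack under which almost surely no honest block is permanent.}
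\end{theorem}

\begin{IEEEproof}
The first part follows from Lemmas~\ref{lem:anchor} and~\ref{lem:delay}. The second is the standard private attack \cite{ghost,dembo}. The strongest attacker mines on his own chain, the others stay idle, and all honest blocks are delayed by $\Delta$. After the first height, Henry needs i.i.d.\ times of mean $1/g$ per height. The attacker needs i.i.d.\ times of mean at most $1/g$. The accumulated difference is a nondegenerate random walk with nonnegative drift, so almost surely the attacker reaches some height first. He then sends his chain to every honest miner and starts again.
\end{IEEEproof}

For $\Delta=0$, the condition $\alpha_h>\max\{\alpha_1,\alpha_2\}$ of \cite{bai} is thus sufficient for security, and it extends to any number of attackers and all strategies. For example, a 20\% honest population withstands ten attackers with 8\% each whenever $\Delta<7.5$ block intervals.

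\begin{theorem}\label{thm:delay}
\textit{Let $\Delta=0$ and $\rho=1-\delta<1$. Then
\[
f(n)\le4\exp\bigl(-q^2n/(25W)\bigr),
\]
where $W\le19\ln(e/q)$ and $W=O(\delta^{-3})$. Suppose also that $q\le1/2$, as is the case when $\alpha_h\le1/2$. Then the relay attack removes $n$ prescribed consecutive honest blocks in one release with probability at least $4^{-q^2n}/32$. In this case, for $\varepsilon\le1/64$,
\begin{align}
N(\varepsilon)&=\Theta\bigl(q^{-2}\ln(1/\varepsilon)\bigr)\label{eq:law}\\
&=\Bigl(\frac2{\alpha_h}\Bigr)^{O(1)}\ln\frac1\varepsilon\,
\prod_{k\ge1}\max\Bigl\{1,\frac{\|\alpha\|_k}{\alpha_h}\Bigr\}^2.\label{eq:product}
\end{align}
The exponent $O(1)$ may have either sign. The constants are uniform over all $m$ and all Hashrates for which $\delta$ is bounded away from zero.}
\end{theorem}

\begin{IEEEproof}
The upper bound follows from Lemmas~\ref{lem:anchor} and~\ref{lem:wait}. Lemma~\ref{lem:norm} gives $\alpha_h\Lambda=O(\alpha_hJ^2)=O(\delta^{-2})$, and hence $W=O(\delta^{-3})$.

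For the lower bound, run the attack of Section~\ref{sec:relay} without its overriding case. Let $\ell_i$ be the height of the block on which attacker $i$ mines, minus the height of Henry's chain. The full attack succeeds if some $\ell_i$ is positive at a time when Henry has at least $n$ blocks above $o$. The process has two modes.

In the \emph{level mode}, a public clean block is as high as Henry's chain, so all $\ell_i\ge0$. A block of attacker $i$ raises $\ell_i$ by one. If an honest block arrives while some lead is positive, it is matched and each $\ell_i$ becomes $(\ell_i-1)^+$.

If an honest block arrives while all leads are zero, they all become $-1$ and a \emph{chase} begins. It ends when some attacker draws level, which happens with probability $1-q$. He then matches, and the level mode resumes with all leads at zero.

The finders of successive blocks are i.i.d. We may therefore draw them from one sequence during the level mode and from a fresh independent sequence during each chase. The level periods, joined together, then follow the machine \eqref{eq:machine}, and chases begin exactly at its clear indices. Let $Z$ be the number of clear indices among the first $n$. By Jensen's inequality and \eqref{eq:sumq}, all these chases end with probability
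\[
\E(1-q)^Z\ge(1-q)^{\E Z}\ge(1-q)^{nq+2/q}.
\]
At that point Henry has at least $n$ blocks above $o$ and all $\ell_i\ge0$. Some lead is or later becomes positive with probability at least $1-q$. For $q\le1/2$ we have $1-q\ge4^{-q}\ge1/2$, so the attack succeeds with probability at least $4^{-q^2n}/32$.

The two bounds on $f(n)$ give \eqref{eq:law}, and Lemma~\ref{lem:norm} turns it into \eqref{eq:product}.
\end{IEEEproof}

The two factors of $q$ have separate causes. Henry must first meet a moment at which no attacker has a block in reserve, and he must then stay ahead of all of them. Since $\Psi\le(1+\ln J)\ln(1/\alpha_h)$, the delay is bounded in terms of $\alpha_h$, $\delta$ and $\varepsilon$, whatever the number of attackers.

\begin{theorem}\label{thm:equal}
\textit{Let $\Delta=0$, fix $0<\rho<1$, and let each of $m\to\infty$ attackers have Hashrate $\rho\alpha_h$. With constants depending only on $\rho$:}
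\begin{enumerate}
\item \textit{$N(\varepsilon)=m^{2\ln\ln m+O(1)}\ln(1/\varepsilon)$ for $\varepsilon\le1/64$.}
\item \textit{If nothing is released before the decisive chain, then $n=O(\ln(m/\varepsilon))$ prescribed consecutive honest blocks are all removed with probability at most $\varepsilon$.}
\item \textit{There is an attack that never releases a tying chain and, with probability at least $1/2$, reverts at least $m^{\ln\ln m-O(1)}$ blocks in one release.}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Here $\alpha_h=1/(1+m\rho)$ and $\|\alpha\|_k/\alpha_h=\rho m^{1/k}$. With $\kappa=\lfloor\ln m/\ln(1/\rho)\rfloor$,
\[
\Psi=\sum_{k\le\kappa}\Bigl(\frac{\ln m}k+\ln\rho\Bigr)=\ln m\,\ln\ln m+O(\ln m).
\]
So $1/q=m^{\ln\ln m+O(1)}$ by Lemma~\ref{lem:norm}, and Theorem~\ref{thm:delay} gives the first claim.

For the second claim, the decisive chain consists of one attacker's blocks on top of an honest block or the genesis block. To replace $k\ge n$ honest blocks, he must find at least $k$ blocks in $k+1$ consecutive gaps between honest blocks. At most $k-n+1$ positions of these gaps cover the prescribed blocks. We have $\E z^{X_{1,i}}=1/(1+\rho-\rho z)$. Chernoff's bound at $z=(1+\rho)/(2\rho)$ gives $\Pp(S_{k+1,i}\ge k)\le2\theta^k$, where $\theta=4\rho/(1+\rho)^2<1$. The total probability is at most $2m\theta^n/(1-\theta)^2$.

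For the third claim, start when Henry is one block above a root $o$, and regard $o$ as the tip of a losing branch. In each round, every attacker starts a new private chain on the public tip of the losing branch. The first one to exceed Henry's height releases his chain. The branches then exchange roles, and the losing one is again exactly one block behind.

A round never ends if no attacker ever finds two blocks more than Henry. Conditioning on the first block in the definition of $q$ shows that this has probability $q/\alpha_h$. So $n$ rounds are completed with probability $(1-q/\alpha_h)^n$. The branches diverge at $o$ and each round raises the height, so the $n$th release reverts at least $n$ blocks. Take $n=\lfloor\alpha_h/(2q)\rfloor$.
\end{IEEEproof}

A confirmation rule that adds up the private-attack risks of the separate pools is therefore unsafe when there are many of them. The third claim shows that refusing to relay ties does not repair it. That attack is the chain reaction of \cite{bai}, sustained on purpose.

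\begin{theorem}\label{thm:revenue}
\textit{Let $\Delta=0$ and $\rho=1-\delta<1$. Let $R_H(t)$ be the fraction of honest blocks on an honest chain at time $t$. Under every non-colluding attack, $\liminf_tR_H(t)\ge\alpha_hq^2$ almost surely. Under some non-colluding attack that wins all ties, $\limsup_tR_H(t)\le24\delta^{-2}q^2\ln(e/q)$ almost surely.}
\end{theorem}

\begin{IEEEproof}
Extend $(X_n)$ to a two-sided i.i.d.\ sequence. An index satisfies \eqref{eq:clear} for the whole infinite past with probability $q$, and it escapes independently with probability $q$. By the ergodic theorem, anchors have lower density at least $q^2$ among honest blocks. Honest blocks are a fraction $\alpha_h$ of all mined blocks, which proves the first claim.

For the second, use the relay attack without overriding, and let the honest miners switch to every matching chain. Abandon a chase when Henry has found $r=\lceil10\Lambda/\delta^2\rceil$ further blocks, and take his tip as the new root. A chase is abandoned with probability $q_r$. By \eqref{eq:tailq} and $\ln(1+\delta^2/4)\ge\delta^2/5$, we have $q_r\le2q$.

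Apart from a chase in progress, only abandoned chases leave honest blocks on the chain, and each leaves $r+1$ of them. The first $n$ steps of the machine start $(q+o(1))n$ chases and raise the height by at least $n$. The limiting fraction is thus at most $2q^2(r+1)\le24q^2\Lambda/\delta^2$.
\end{IEEEproof}

In the setting of Theorem~\ref{thm:equal}, Henry is the largest party and has a Hashrate of order $1/m$. Yet his guaranteed relative revenue is only $m^{-2\ln\ln m+O(1)}$.

Finally, we change one ingredient of the protocol at a time. In \emph{slot-based PoS} \cite{sleepy,praos}, the points of a miner's Poisson process are his slots. He may use a slot, then or later, to sign a block on a parent with an earlier slot. In \emph{GHOST} \cite{ghost}, honest miners count all the blocks they receive and follow the child with the largest subtree at each fork. A chain is then announced when it wins or ties under this rule. In both cases we keep the restriction to own or public parents, together with the attackers' information and their control of ties.

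\begin{theorem}\label{thm:separation}
\textit{Let $\Delta=0$ and $\alpha_h<1/2$, with the remaining power divided arbitrarily among non-colluding attackers. In slot-based longest-chain PoS they can ensure that almost surely only finitely many honest blocks are permanent. In PoW with GHOST they can, for any $n$, almost surely revert at least $n$ honest blocks in one release.}
\end{theorem}

\begin{IEEEproof}
For PoS, order the attackers' unused past slots in a queue. When an honest block appears and the queue is nonempty, the owner of the oldest slot signs a sibling of that block and wins the tie. The parent is public. It is the genesis block, an attacker's block with an older slot, or an honest block that found the queue empty. In each case its slot is earlier, so the new block is valid. The queue has arrival rate $1-\alpha_h$ and service rate $\alpha_h<1-\alpha_h$. Almost surely it is eventually never empty.

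For GHOST, the attackers mine on the honest tip until one of them finds a child $y$ before Henry does. He releases $y$ when Henry finds a sibling $x$. This tie makes $y$ public, and the honest miners stay on $x$. All attackers now mine children of $y$ in secret. The subtree of $y$ grows at rate $1-\alpha_h$ and that of $x$ at rate $\alpha_h$. Almost surely the former is larger from some time on, and the attackers can release it as late as they wish.
\end{IEEEproof}

The PoS attack shows where Lemma~\ref{lem:anchor} uses work. A PoW block is tied to its parent when it is found, so a block found before a handover cannot be placed after it. A slot can be saved for that purpose, and the stakes of separate attackers then add up.

\section{Conclusion}

We studied longest-chain PoW against any number of attackers who do not build on each other's hidden blocks. With fixed Hashrates and difficulty, the ledger is secure exactly when the honest chain outgrows each attacker. Without network delay, and with a fixed margin over the strongest attacker, an honest share of at most one half settles transactions in $\Theta(q^{-2}\ln(1/\varepsilon))$ honest blocks. For equal attackers this is superpolynomial in their number. The sharp settlement delay for $\Delta>0$ and the effect of difficulty adjustment remain open.

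\end{document}
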